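# A Short Proof of the Minimum Buffer Theorem for Deflection-Compensated Birkhoff–von Neumann Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ye, Lee, Yan and Hu gave an explicit buffer size $\dot K$ at which a deflection-compensated Birkhoff–von Neumann switch carries all of its offered load $\rho$, with deflection probability $1-\rho$. Their theorem concerns a fluid model with identical virtual circuits, Markov on-off sources and ideal deflection, and applies when $\dot K\ge0$. They prove it by solving differential equations for the queue length distribution and evaluating the solution at a singular point. We prove it, in the same model, from the fact that one linear and one quadratic function of the state have zero average drift. No queue length distribution is computed. The same two identities show that the operating point at $\dot K$ is unique, that every smaller buffer loses traffic, and that no larger one does. Under their delay model, the method also recovers their formulas for delay and jitter at $\dot K$.

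## I. Introduction

A Birkhoff–von Neumann (BvN) switch repeats a fixed sequence of connection patterns, and so gives each input-output pair, or virtual circuit (VC), a fixed capacity [2], [3]. Under bursty traffic, a VC overflows at some times and wastes capacity at others. The deflection-compensated (D-BvN) switch of Zhang et al. [1] uses the wasted capacity to recirculate the overflow. Their main result, [1, Theorem 1], gives the size of virtual output queue (VOQ) at which the two exactly match in an idealized fluid model. This paper gives a simpler proof of that result.

### A. Previous work on finite buffers and drift identities

The proof in [1] uses the classical method for fluid queues associated with Anick, Mitra and Sondhi [4]. It solves a boundary value problem for the stationary distribution and extracts the probability of a full buffer. We know of no other proof of the theorem.

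Obtaining stationary averages from the vanishing of a mean drift is also classical, under the names rate conservation [5] and the drift method [6]. Asmussen and Pihlsgård [7] expressed the loss rate of a Lévy process with two reflecting barriers through its stationary distribution, and extended this to Markov modulation. Loss rates have also been derived by applying Itô's formula to the square of the reflected process [8], [9].

The closest work in technique is that of Grosof, Hong and Harchol-Balter [10]. For an infinite queue with Markov-modulated arrivals, they correct the square of the queue length by a "relative arrivals" term, a quantity they trace to Falin and Falin [11]. Our quadratic function is a fluid version of theirs, and we claim no novelty for it or for the drift method.

### B. Our approach

Let $x$ be the VOQ content, $K$ the VOQ size, $A\in\{0,\hat\lambda\}$ the current rate of fresh traffic, and $b$ the burstiness. The quantity $y=x+bA$ has two useful properties:

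- Whenever traffic overflows, $y=K+b\hat\lambda$.
- Whenever capacity is left unused, $y=0$.

A balance equation weighted by $y$ therefore sees only the overflow, and gives its rate directly. The one remaining unknown in that equation has coefficient zero at the operating point of the theorem. At other operating points only its sign is needed, and this yields minimality.

Section II recalls the switch. Section III states the model and proves the theorem. Section IV treats delay, and Section V concludes. The Appendix shows that the model has an operating point for every buffer size.

## II. Preliminaries and Overview

Each VC of a D-BvN switch has its own finite VOQ. A packet that finds this VOQ full moves to a throttle buffer shared by the VCs of its input. When one of those VCs has nothing to send, it carries the packet across the fabric, and a feedback link returns the packet to an input for another attempt.

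The deflected traffic is thus limited both by the amount of overflow and by the amount of spare capacity. *Ideal deflection* means that it attains the smaller of these limits. Both limits depend in turn on the deflected traffic, so the switch is described by a fixed-point equation.

## III. Fluid-Flow Model and the Minimum VOQ Size

We adopt the assumptions of [1, Section III].

- All VCs are statistically identical, with capacity $C$ and VOQ size $K\ge0$.
- Fresh traffic arrives at a rate $A(t)$, a Markov chain that goes from $\hat\lambda$ (on) to $0$ (off) at rate $\alpha>0$, and back at rate $\beta>0$.
- Deflected traffic arrives at each VC at a constant rate $\lambda_d$.

The notation is as follows.

| Symbol | Meaning |
|---|---|
| $b=1/(\alpha+\beta)$ | burstiness |
| $\bar\lambda=b\beta\hat\lambda$ | mean fresh rate, with $\bar\lambda<C<\hat\lambda$ |
| $\rho=\bar\lambda/C$ | offered load |
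| $\delta=\bar\lambda+\lambda_d-C$ | excess of the total mean input over capacity |
| $L=K+b\hat\lambda$ | largest value of $y=x+bA$ |

We take $0\le\lambda_d<C$, since otherwise no capacity is spare and nothing can be deflected. The content $x(t)\in[0,K]$ is continuous and piecewise linear, with derivative

$$
\dot x=(A-\bar\lambda)+\delta-u+s. \tag{1}
$$

Here the instantaneous overflow $u$ and unused capacity $s$ are

$$
u=(\hat\lambda+\lambda_d-C)\,\mathbf 1\{x=K,\ A=\hat\lambda\},\qquad
s=(C-\lambda_d)\,\mathbf 1\{x=0,\ A=0\}.
$$

For a bounded measurable function $h$ of the state $(x,A)$, write $\langle h\rangle$ for its long-run time average. Any off period longer than $K/(C-\lambda_d)$ ends with an empty queue, so the state regenerates in cycles of finite mean length. By the renewal-reward theorem [12, Ch. VI], these averages exist almost surely and in mean, and are constants independent of the initial state. In particular $\langle A\rangle=\bar\lambda$. The mean overflow rate and mean spare capacity are

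$$
\Delta=\langle u\rangle,\qquad C_2=\langle s\rangle .
$$

### A. Analysis of a single VOQ

We use one rule, which says that the bounded quantity $V=f(x)+bA\,g(x)$ has zero average drift. For polynomials $f$ and $g$,

$$
\big\langle \big(f'(x)+bA\,g'(x)\big)\,\dot x\big\rangle=\big\langle (A-\bar\lambda)\,g(x)\big\rangle . \tag{2}
$$

To verify it, apply the product rule:

$$
V(T)-V(0)=\int_0^T\big(f'(x)+bA\,g'(x)\big)\dot x\,dt+\int_0^T g(x)\,d(bA).
$$

Given the past, $bA$ changes at the expected rate $b\beta\hat\lambda=\bar\lambda$ when the source is off, and $-b\alpha\hat\lambda=\bar\lambda-\hat\lambda$ when it is on. In both cases this is $\bar\lambda-A$. Since $g(x(t))$ is bounded, continuous and determined by the past, the last integral has the same expectation as $\int_0^T g(x)(\bar\lambda-A)\,dt$. Taking expectations, dividing by $T$ and letting $T\to\infty$ gives (2).

**Lemma 1.** *For every $K\ge0$ and $0\le\lambda_d<C$,*

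$$
\Delta-C_2=\delta, \tag{3}
$$

$$
L\Delta=b\bar\lambda(\hat\lambda-\bar\lambda)+\delta\langle y\rangle . \tag{4}
$$

*Proof.* With $f=x$ and $g=0$, rule (2) reads $\langle\dot x\rangle=0$. By (1), this is (3).

With $f=x^2/2$ and $g=x$, it reads $\langle y\dot x\rangle=\langle (A-\bar\lambda)x\rangle$. On the other hand, $yu=Lu$ and $ys=0$, so multiplying (1) by $y=x+bA$ gives

$$
\langle y\dot x\rangle=\langle (A-\bar\lambda)x\rangle+b\langle A(A-\bar\lambda)\rangle+\delta\langle y\rangle-L\Delta .
$$

The last three terms therefore sum to zero. Since $A^2=\hat\lambda A$, we have $\langle A(A-\bar\lambda)\rangle=\bar\lambda(\hat\lambda-\bar\lambda)$, and (4) follows. ∎

### B. Throughput under ideal deflection

Under ideal deflection, an *operating point* of the switch is a rate $\lambda_d$ satisfying

$$
\lambda_d=\min\{\Delta,C_2\}. \tag{5}
$$

The two branches of (5) are equations (9) and (11) of [1]. Overflow that is not deflected is lost, so the loss and deflection probabilities are

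$$
P_l=\frac{\Delta-\lambda_d}{\bar\lambda},\qquad P_d=\frac{\lambda_d}{\bar\lambda+\lambda_d}. \tag{6}
$$

The throughput of offered load is $(C-C_2)/\bar\lambda$, which equals $1-P_l$ by (3).

Part (i) below is Theorem 1 of [1]. Part (ii) proves the minimality that is asserted in the discussion there.

**Theorem 1.** *In the fluid model above, with ideal deflection, let*

$$
\dot K=b\bar\lambda\left[\frac{\alpha}{\beta}\left(\frac{\rho}{1-\rho}-1\right)-1\right]. \tag{7}
$$

*(i) If $K=\dot K\ge0$, then $\lambda_d=C-\bar\lambda$ is an operating point. At this point the switch achieves 100% throughput of offered load, and $P_d=1-\rho$.*

*(ii) The operating point in (i) is the only one for that $K$. If $0\le K<\dot K$, every operating point has $P_l>0$. If $K\ge0$ and $K>\dot K$, every operating point has $P_l=0$.*

*Proof.* Since $\hat\lambda=\bar\lambda(1+\alpha/\beta)$ and $\rho/(1-\rho)=\bar\lambda/(C-\bar\lambda)$, definition (7) is equivalent to

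$$
(\dot K+b\hat\lambda)(C-\bar\lambda)=b\bar\lambda(\hat\lambda-\bar\lambda). \tag{8}
$$

(i) Here $\delta=0$, so Lemma 1 and (8) give

$$
C_2=\Delta=\frac{b\bar\lambda(\hat\lambda-\bar\lambda)}{\dot K+b\hat\lambda}=C-\bar\lambda=\lambda_d .
$$

Thus (5) holds, and (6) gives $P_l=0$ and $P_d=(C-\bar\lambda)/C=1-\rho$.

(ii) Write $\delta^+=\max\{\delta,0\}$. At any operating point, (3) and (5) give $\Delta-\lambda_d=\delta^+$. Hence $P_l=\delta^+/\bar\lambda$ and $\Delta=(C-\bar\lambda)+\delta+\delta^+$. Substituting this and (8) into (4) yields

$$
(C-\bar\lambda)(\dot K-K)=L\delta^++\big(L-\langle y\rangle\big)\delta .
$$

As $\langle y\rangle\le K+b\bar\lambda<L$, the right side is positive, zero or negative exactly when $\delta$ is. So $\delta$ has the sign of $\dot K-K$, which proves all three claims. ∎

The condition $\dot K\ge0$ is implicit in [1], where $\dot K$ is a buffer size. It is equivalent to $\rho\ge(\alpha+\beta)/(2\alpha+\beta)$. At lighter loads, part (ii) shows that the ideal model is lossless for every $K\ge0$. Part (ii) is never vacuous, because an operating point exists for every $K\ge0$ (see the Appendix).

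### C. Comparison with the earlier derivation

The proof in [1] sets up two coupled differential equations, solves them, fits the boundary conditions, and computes the atom of the distribution at $K$. The resulting formula [1, (4)] takes the form $0/0$ precisely when $\delta=0$, so a limit is needed before one can solve for $K$. One could instead solve the degenerate equations at $\delta=0$ separately, but this still requires the distribution and gives no information about other operating points.

Lemma 1 replaces all of these steps and is regular at $\delta=0$. The formulas of [7] and [10, Theorem 3.1] retain terms that depend on the stationary distribution. In our setting the source state at each boundary is known, so the only such term is $\delta\langle y\rangle$. Part (i) discards it, and part (ii) needs only $\langle y\rangle<L$.

## IV. End-to-End Delay and Delay Jitter

Rule (2) also gives the second theorem of [1]. Nothing in this section is needed for Theorem 1.

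We use the delay model of [1, Section IV]. Service is first in, first out, so fluid admitted at content $x$ waits $x/C$. Let $D_q$ be this wait, distributed according to admitted volume. Each attempt to enter a VOQ is assumed to be deflected independently with probability $P_d$, at a cost of $a$ time units. The end-to-end delay is then $D=aG+D_q$, where the number of deflections $G$ is geometric and independent of $D_q$.

**Theorem 2.** *Under this delay model, at the operating point of Theorem 1(i),*

$$
E[D]=a\,\frac{1-\rho}{\rho}+E[D_q],\qquad
\operatorname{var}[D]=a^2\,\frac{1-\rho}{\rho^2}+\operatorname{var}[D_q], \tag{9}
$$

*and, for every integer $n\ge1$,*

$$
E[D_q^n]=\left(\frac{\dot K}{C}\right)^{n}\frac{\dot K/(n+1)+b\bar\lambda}{\rho\,(\dot K+b\hat\lambda)} . \tag{10}
$$

*Proof.* Since $P_d=1-\rho$, the variable $G$ has mean $(1-\rho)/\rho$ and variance $(1-\rho)/\rho^2$. This gives (9).

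Next apply (2) with

$$
f=\frac{x^{n+2}}{n+2}-b(\hat\lambda-\bar\lambda)x^{n+1},\qquad g=x^{n+1}.
$$

Then $f'+bAg'=x^{n+1}+(n+1)b\,wx^n$, where $w=A-\hat\lambda+\bar\lambda$. In both source states $w(A-\bar\lambda)=\bar\lambda(\hat\lambda-\bar\lambda)$. Also $w=\bar\lambda$ during overflow, and $x^ns=0$. Inserting (1) with $\delta=0$ and cancelling $\langle(A-\bar\lambda)x^{n+1}\rangle$, we obtain

$$
(n+1)\,b\bar\lambda(\hat\lambda-\bar\lambda)\langle x^n\rangle=\big(K^{n+1}+(n+1)b\bar\lambda K^n\big)\Delta .
$$

By (4), this says $\langle x^n\rangle=K^n\big(K/(n+1)+b\bar\lambda\big)/L$.

Fluid is admitted at the rate $\dot x+C-s$, whose average is $C-C_2=\bar\lambda$. Rule (2) with $g=0$ gives $\langle x^n\dot x\rangle=0$. Hence

$$
E[D_q^n]=\frac{\big\langle (x/C)^n(\dot x+C-s)\big\rangle}{\bar\lambda}=\frac{\langle x^n\rangle}{\rho\,C^n},
$$

which is (10). ∎

Substituting (7) into (10) gives

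$$
E[D_q^n]=\frac{b^n\rho^{\,n-2}}{(n+1)(1-\rho)^n}
\left[(2\rho-1)\frac{\alpha}{\beta}-(1-\rho)\right]^n
\left[2\rho-1+n(1-\rho)\frac{\beta}{\alpha}\right].
$$

The cases $n=1$ and $n=2$ are equations (21) and (22) of [1].

## V. Conclusion

At critical load, the overflow rate of a VOQ with a Markov on-off source is $b\bar\lambda(\hat\lambda-\bar\lambda)/(K+b\hat\lambda)$, and one quadratic balance equation proves this. Equating that rate with the capacity margin $C-\bar\lambda$ gives the buffer size of Zhang et al. The same equation, away from critical load, shows that this size is the exact threshold for loss. As in [1], these statements concern the ideal fluid model. We make no claim about a slotted switch with finitely many ports.

## Appendix: Existence of Operating Points

Fix $K\ge0$ and two rates $0\le\lambda_d<\lambda_d'<C$. Drive the two queues by the same source from the same initial content, and mark the quantities of the second by a prime.

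Between transitions of the source, each content is a linear function of time clipped to $[0,K]$, and the second has the larger slope. Hence $x\le x'$ at all times, so $u\le u'$ and $s\ge s'$. By (3), the nonnegative numbers $\Delta'-\Delta$ and $C_2-C_2'$ sum to $\lambda_d'-\lambda_d$. Thus $\Delta$ and $C_2$ are continuous in $\lambda_d$.

The function $\min\{\Delta,C_2\}-\lambda_d$ is nonnegative at $\lambda_d=0$. It is nonpositive at $\lambda_d=C/2$, because $C_2\le C-\lambda_d$. By the intermediate value theorem, (5) has a solution.
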